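# Sharp Approximate Implication from Saturated and Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independencies (CIs) extracted from data hold only approximately, and one would like to bound the error of their consequences. Kenig proved that if a set of saturated CIs, or a set of marginal CIs, implies $(A;B|C)$, then $I(A;B|C)$ is at most $k=\min\{|A|,|B|\}$ times the total error of the antecedents.

We strengthen this theorem in two ways. First, we bound the consequent in terms of the individual errors $\varepsilon_1\ge\varepsilon_2\ge\cdots$. In particular, $I(A;B|C)\le\varepsilon_1+2\varepsilon_2+4\varepsilon_3+\cdots$ for any number of variables, and this is tight for every sequence of errors. Second, we determine the optimal replacement for the factor $k$ exactly, for almost every $k$. With $d=\lceil\log_2(k+1)\rceil$, it equals
$$\max\Big\{\frac kd,\ \frac{2^{d-1}-1}{d-1}\Big\}$$
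for all but $O(\log^3N)$ of the integers $2\le k\le N$. For the remaining $k$, it exceeds this value by less than $1$.

## 1 Introduction

Inference systems for probabilistic graphical models derive a CI $\tau$, the *consequent*, from a set $\Sigma$ of *antecedents*. Two classes of antecedents are especially well understood. *Saturated* CIs involve all the variables, and describe separators in Markov networks and multivalued dependencies in databases. *Marginal* CIs have an empty conditioning set.

In a model learned from data, each antecedent $\sigma$ has an error $h(\sigma)$, its conditional mutual information. The *relaxation problem* of Kenig and Suciu [7] asks for an inequality $h(\tau)\le\lambda h(\Sigma)$, where $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$. For both classes, Kenig [6] proved that $\lambda=\min\{|A|,|B|\}$ suffices when $\tau=(A;B|C)$. This leaves open what the best factor is. It also charges a single violated antecedent as heavily as many violated antecedents with the same total error.

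**Results.** Let $k=\min\{|A|,|B|\}$. We prove a bound in which the errors, taken from largest to smallest, receive weights $1,2,4,\dots$ for about $\log_2k$ steps, and weight $1$ afterwards (Theorem 3.1). Matching examples appear in Theorem 3.2. We then determine the optimal factor $\lambda(k)$ exactly, outside a polylogarithmically sparse set of values of $k$ (Theorem 3.3). All the results hold for both classes. Table 1 compares them with [6].

| Setting | Factor in [6] | Factor proved here |
|---|---|---|
| At most $m$ violated antecedents, any $k$ | $k$ | $(2^m-1)/m$, optimal |
| $k=2$ | $2$ | $1$, optimal |
| $k=2^d-1$ | $k$ | $k/d$, optimal |
| Almost every $k$ | $k$ | $\Lambda(k)$, optimal |
| Every $k\ge2$ | $k$ | optimum lies in $[\Lambda(k),\Lambda(k)+1)$ |

*Table 1: Relaxation factors. Here $\Lambda(k)$ is the maximum displayed in the abstract.*

**Related Work.** Kenig and Suciu [7] proved the factor $|A||B|$ for saturated antecedents, and asked whether the factor $1$ always suffices. Kenig proved the factor $|A||B|$ for marginal antecedents [5], and later the factor $\min\{|A|,|B|\}$ for both classes [6, Theorems 4.2 and 4.4]. To our knowledge, these are the best published bounds.

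Several of our tools are classical. The test distributions in Lemma 5.2 come from [4, 7], and the recursive splitting in that lemma follows the membership algorithms of [1, 4]. The parallel treatment of the two classes reflects the duality studied by Matúš [8]. Decomposing multivariate dependence along a tree goes back to Watanabe [9]. Greedy vectors and convolution with an additive function are due to Edmonds [3]. Subtracting a common threshold from all errors is modelled on Dilworth truncation, whose role in information theory is developed in [2].

**Organization.** Section 2 fixes notation, and Section 3 states the results. Section 4 gives the lower bounds. Section 5 turns an exact implication into a labelled tree. Sections 6 and 7 use this tree to prove the upper bounds, and Section 8 lists what remains open.

## 2 Preliminaries

We write $XY$ for $X\cup Y$, and $a^+$ for $\max\{a,0\}$. For a vector $x$ and a set $S$ of coordinates, $x(S)=\sum_{i\in S}x_i$. Entropies are measured in bits.

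### 2.1 Conditional Independence and Implication

Let $\Omega$ be a set of $n$ variables. A *polymatroid* is a monotone submodular function $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$. Every entropy function is a polymatroid. The *error* of a CI $\sigma=(X;Y|Z)$ is
$$h(\sigma)=I_h(X;Y|Z)=h(XZ)+h(YZ)-h(XYZ)-h(Z).$$

The CI is *saturated* if $XYZ=\Omega$. The three sets may overlap, so this includes the *conditional* $Z\to Y$, written as $(Y;\Omega|Z)$. The CI is *marginal* if $Z=\emptyset$ and $X\cap Y=\emptyset$.

We write $\Sigma\Rightarrow\tau$ if every finite distribution satisfying $\Sigma$ satisfies $\tau$. An implication that holds for all polymatroids holds in this sense as well.

### 2.2 Background on Supermodular Functions

Let $g$ be supermodular with $g(\emptyset)=0$. Then $g$ is superadditive on disjoint sets. For pairwise disjoint $X,Y,Z$, put
$$J(X;Y|Z)=g(XYZ)+g(Z)-g(XZ)-g(YZ)\ge0,$$
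and omit $Z$ when it is empty. Like mutual information, $J$ obeys the chain rule and is monotone in $X$ and $Y$. We use three further facts:
$$J(X;Y|Z)=J(X;Y)+J(XY;Z)-J(X;Z)-J(Y;Z)\ \ge\ J(X;Y)-J(X;Z),\tag{1}$$
$$J(X_0X_1;Y_0Y_1)\ge J(X_1;Y_1)+J(X_0;Y_0|X_1Y_1),\tag{2}$$
$$J(X';Y)+J(X;Y')\le J(X;Y)+J(X';Y')\qquad(X'\subseteq X,\ Y'\subseteq Y).\tag{3}$$
The identity in (1) follows by expansion, and (2) by the chain rule. Inequality (3) is supermodularity for the sets $X'Y$ and $XY'$. All three also hold conditionally on a further set $Q$, since $S\mapsto g(SQ)-g(Q)$ is supermodular.

Order the ground set as $w_1,\dots,w_p$. The *greedy vector* of $g$ is given by $x_{w_i}=g(w_1\dots w_i)-g(w_1\dots w_{i-1})$. Supermodularity gives $x(S)\ge g(S)$ for all $S$, with equality for the whole ground set. If $g$ is monotone, then $x\ge0$.

## 3 Formal Statement of Results and Practical Implications

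Throughout, $\Sigma$ is either a set of saturated CIs or a set of marginal CIs, and $\tau=(A;B|C)$ is any CI. We let $k\ge2$ be an integer and put $d=\lceil\log_2(k+1)\rceil$. Given a polymatroid $h$, we list the errors of the antecedents as $\varepsilon_1\ge\varepsilon_2\ge\cdots$, continued by zeros.

**Theorem 3.1.** *Suppose that $\Sigma\Rightarrow\tau$ and $\min\{|A|,|B|\}\le k$. Then every polymatroid $h$ satisfies*
$$h(\tau)\le\sum_{j\ge1}\min\{2^j-1,\ j+k-2\}\,(\varepsilon_j-\varepsilon_{j+1}).\tag{4}$$
*In particular, whatever the sizes of $A$, $B$ and $\Omega$,*
$$h(\tau)\le\sum_{j\ge1}2^{j-1}\varepsilon_j.\tag{5}$$

The largest error is therefore never amplified. Suppose, for example, that $|A|=|B|=100$, that three antecedents have error $\varepsilon$, and that the others hold exactly. The bound of [6] is $300\varepsilon$, while (5) gives $7\varepsilon$.

**Theorem 3.2.** *In each class there is an implication $\Sigma\Rightarrow\tau=(A;B|\emptyset)$ on $2k$ variables, with $|A|=|B|=k$, that has the following property. For every sequence $\varepsilon_1\ge\dots\ge\varepsilon_d\ge\varepsilon_{d+1}=0$, some polymatroid with these errors satisfies*
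$$h(\tau)=\sum_{j=1}^d\min\{2^j-1,\ k\}\,(\varepsilon_j-\varepsilon_{j+1}).$$
*If the errors are integers, it can be taken to be an entropy function.*

Thus (4) is attained whenever $\varepsilon_d=0$. Taking $k$ large shows that (5) is attained for every finite sequence of errors. It follows that $(2^m-1)/m$ is the optimal factor when at most $m$ antecedents are violated.

Now fix either class. Let $\lambda(k)$ be the least $\lambda$ such that $h(\tau)\le\lambda h(\Sigma)$ for all $n$, all implications with $\min\{|A|,|B|\}\le k$, and all polymatroids. Put
$$\kappa_d=\frac{d\,(2^{d-1}-1)}{d-1},\qquad \Lambda(k)=\frac{\max\{k,\kappa_d\}}{d}.$$

**Theorem 3.3.** *For every $k\ge2$ we have $\Lambda(k)\le\lambda(k)<\Lambda(k)+1$. Moreover, there is an absolute constant $K_0$ such that $\lambda(k)=\Lambda(k)$ in each of the following cases:*

1. *$k\le\kappa_d-d+2$;*
2. *$k=2^d-1$;*
3. *$k\ge\kappa_d+K_0d^2$.*

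These cases omit $O(d^2)$ of the $2^{d-1}$ values of $k$ with a given $d$, and hence $O(\log^3N)$ values up to $N$. The lower bound is attained by distributions, so the theorem also holds with entropy functions in place of polymatroids.

In particular, $\lambda(2)=1$ and $\lambda(3)=3/2$. The factor $1$ asked for in [7] is therefore valid precisely up to $k=2$.

## 4 Lower Bounds for Relaxation

We prove Theorem 3.2. Let $A=a_1\dots a_k$, $B=b_1\dots b_k$ and $\Omega=AB$. Partition $\Omega$ into the groups
$$E_0=\{b_1\},\qquad E_1=\{a_1\},\qquad E_i=\{a_i,b_i\}\quad(2\le i\le k).$$
For $1\le j\le d$, let $\sigma_j=(X_j;\Omega\setminus X_j|\emptyset)$, where $X_j$ is the union of the groups whose index has $j$-th lowest binary digit $0$. These CIs are both saturated and marginal.

The set $\Sigma$ consists of the $\sigma_j$ and one further CI $\rho_i$ for each $2\le i\le k$. In the marginal class $\rho_i=(a_i;b_i|\emptyset)$, and in the saturated class $\rho_i=(a_i;b_i|\Omega\setminus E_i)$.

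Any union of two or more groups is split by some $\sigma_j$. By induction, the $\sigma_j$ force the groups to be mutually independent. Either form of $\rho_i$ then makes $a_i$ independent of $b_i$. Hence $\Sigma\Rightarrow\tau$.

For $1\le p\le k$ we define an entropy function $h_p$. Let $a_1,\dots,a_p$ be independent fair bits, and let $a_i,b_i$ be constant for $i>p$.

- *Marginal class.* Set $b_1=a_1$, and $b_i=a_i\oplus a_1$ for $2\le i\le p$. Then $a_i$ and $b_i$ are independent for $i\ge2$. A nonempty union of groups among $E_0,\dots,E_p$, of which $j$ have two elements, has entropy $j+1$.
- *Saturated class.* Set $b_1=a_1\oplus\dots\oplus a_p$, and $b_i=a_i$ for $2\le i\le p$. The groups $E_0,\dots,E_p$ carry $p+1$ bits that are uniform subject to even parity. In particular, each group is determined by the others.

In both cases $h_p(\rho_i)=0$, and every nontrivial bipartition of the groups $E_0,\dots,E_p$ has mutual information $1$. So $h_p(\sigma_j)$ is $1$ if $2^{j-1}\le p$, and $0$ otherwise. Also $h_p(\tau)=p$, because $A$ and $B$ determine each other. The polymatroid
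$$h=\sum_{j=1}^d(\varepsilon_j-\varepsilon_{j+1})\,h_{\min\{2^j-1,\,k\}}$$
has $h(\sigma_j)=\varepsilon_j$ and the required value of $h(\tau)$. Integer coefficients are realized by independent copies. ∎

## 5 Properties of Exact Implication

### 5.1 Splitting Trees

**Definition 5.1.** A *splitting tree* consists of the following data.

- A supermodular function $g$ with $g(\emptyset)=0$.
- A finite set of *labels*. Each label $\sigma$ has two disjoint sets $L_\sigma,R_\sigma$ and a *budget* $e_\sigma\ge J(L_\sigma;R_\sigma)$.
- A finite binary tree with root $o$. Each node carries a set, possibly empty, denoted by the same letter. An internal node $v$ has a label $\sigma=\ell(v)$ and children $v_0=v\cap L_\sigma$ and $v_1=v\cap R_\sigma$. No label occurs twice on a path from the root.
- A division of the internal nodes into *forks* and *peels*. Each peel $v$ has a designated child $y_v$, which is a leaf.

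It is a *$k$-tree* if it has at most $k-1$ forks and, unless there are no forks, some fork has a label that no peel has.

Incomparable nodes carry disjoint sets. This applies in particular to distinct nodes with the same label. Unused labels of budget $0$ may be added freely. The subtree of a node includes the node itself.

The *cost* of an internal node is $c_v=J(v_0;v_1)$. Let $\mathcal P$ be the set of peels. For $V\subseteq\mathcal P$, put
$$y(V)=\bigcup_{v\in V}y_v,\qquad \beta(V)=\sum_{v\in V}\big(c_v+g(y_v)\big)-g(y(V)).$$
For disjoint $V,V'$ we have
$$\beta(V\cup V')=\beta(V)+\beta(V')-J(y(V);y(V')),\tag{6}$$
so $\beta$ is subadditive. The *value* of the tree is
$$T=\sum_{v\text{ fork}}c_v+\beta(\mathcal P).$$
Put $\Delta_v=g(v)-g(v_0v_1)$. Summing $g(v)=g(v_0)+g(v_1)+c_v+\Delta_v$ over the internal nodes gives
$$T=g(o)-\sum_v\Delta_v-g(y(\mathcal P))-\sum_{w\text{ undesignated leaf}}g(w).\tag{7}$$

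**Lemma 5.2.** *Under the hypotheses of Theorem 3.1, for every polymatroid $h$ there is a $k$-tree with label set $\Sigma$ such that $e_\sigma\le h(\sigma)$ for all $\sigma$, and*
$$h(\tau)\le T+\sum_{\sigma\in\Sigma}\big(h(\sigma)-e_\sigma\big).$$

*Proof.* We may assume that $A$ and $B$ are disjoint from $C$, and that $|A|\le k$. In the marginal class we then have $A\cap B=\emptyset$, since otherwise independent fair bits refute the implication. For each $\sigma=(X;Y|Z)\in\Sigma$, make the following choices.

| Class | $g(S)$ | $o$ | $U_\sigma$ | $L_\sigma$ | $R_\sigma$ |
|---|---|---|---|---|---|
| Saturated | $h(\Omega)-h(\Omega\setminus S)$ | $\Omega\setminus C$ | $\Omega\setminus Z$ | $\Omega\setminus YZ$ | $\Omega\setminus XZ$ |
| Marginal | $-h(S)$ | $ABC$ | $XY$ | $X$ | $Y$ |

In both cases $g$ is supermodular, $L_\sigma$ and $R_\sigma$ are disjoint subsets of $U_\sigma$, and $h(\sigma)=g(U_\sigma)-g(L_\sigma)-g(R_\sigma)$. Set $e_\sigma=J(L_\sigma;R_\sigma)$. In the saturated class $g$ is monotone, and in the marginal class $U_\sigma=L_\sigma R_\sigma$. Therefore
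$$h(\sigma)-e_\sigma=g(U_\sigma)-g(L_\sigma R_\sigma)\ge0.$$

*Constructing the tree.* Let $S\subseteq o$ meet both $A$ and $B$. Consider a distribution in which the variables outside $S$ are constant. In the saturated class, the variables in $S$ are copies of one fair bit. In the marginal class, they are uniform bits subject to even parity. This distribution violates $\tau$, so it violates some $\sigma\in\Sigma$. In either class, this means that
$$S\subseteq U_\sigma,\qquad S\not\subseteq L_\sigma,\qquad S\not\subseteq R_\sigma.$$
Starting at $o$, split every node that meets both $A$ and $B$ using such a $\sigma$. Children are proper subsets of their parent, so the process ends. Every proper descendant of a node labelled $\sigma$ lies in $L_\sigma$ or in $R_\sigma$, so labels do not repeat along a path.

Call an internal node a fork if both its children meet $A$. Every other internal node is a peel, and we designate a child that misses $A$. There are at most $k-1$ forks. If there is a fork, take one closest to the root. Its proper ancestors are peels, so it is comparable with every internal node, and its label occurs nowhere else. We have constructed a $k$-tree.

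*Bounding the consequent.* Let $B^*$ be the union of the leaves that miss $A$, and let $A^*$ be the union of the other leaves. Then $A^*$ misses $B$. We claim that
$$h(\tau)\le g(o)-g(A^*)-g(B^*).$$
In the saturated class the right side equals $I_h(\Omega\setminus B^*;\Omega\setminus A^*|C)$, and the claim follows by monotonicity. In the marginal class, $A^*\supseteq A$ and $B^*\supseteq B$ partition $ABC$. The right side equals $I_h(A^*;B^*)$, and the claim follows from (2).

Since $y(\mathcal P)\subseteq B^*$, superadditivity and (7) now give $h(\tau)\le T+\sum_v\Delta_v$.

Finally, fix $\sigma$, and add the sets $v\setminus v_0v_1$ with $\ell(v)=\sigma$ to $L_\sigma R_\sigma$ one at a time. By supermodularity, each step raises $g$ by at least $\Delta_v$. The resulting set lies in $U_\sigma$, so these $\Delta_v$ sum to at most $h(\sigma)-e_\sigma$. ∎

### 5.2 Nodes That Share a Label

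For a set $V$ of nodes with a common label, put $L(V)=\bigcup_{v\in V}v_0$ and $R(V)=\bigcup_{v\in V}v_1$.

**Lemma 5.3.** *Let $V$ be a set of nodes labelled $\sigma$, and choose any child $y_v$ of each $v\in V$. Then*
$$\sum_{v\in V}\big(c_v+g(y_v)\big)-g\Big(\bigcup_{v\in V}y_v\Big)\le J(L(V);R(V))\le e_\sigma.$$

*Proof.* Write $L=L(V)$ and $R=R(V)$. Let $L'$ be the union of the chosen left children, and $R'$ the union of the chosen right children. On subsets of $L$, the function $g(S)+J(S;R)=g(SR)-g(R)$ is superadditive. So the terms $c_v+g(y_v)$ with $y_v=v_0$ sum to at most $g(L')+J(L';R)$. Likewise, the other terms sum to at most $g(R')+J(L;R')$. By (3), the total is at most $g(L'R')+J(L;R)$. ∎

By (6), it follows that for any set $V$ of peels, $\beta(V)$ is at most the total budget of the labels occurring in $V$.

Let $L_\sigma(v)$ and $R_\sigma(v)$ denote $L(V)$ and $R(V)$ when $V$ is the set of all nodes labelled $\sigma$ in the subtree of $v$. Put
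$$F_\sigma(v)=J(L_\sigma(v);R_\sigma(v))\le e_\sigma.$$
Note that $F_{\ell(v)}(v)=c_v$.

Consider a family of nonnegative vectors $G(v)=(G_\sigma(v))_\sigma$, one for each node. We call it *admissible* if it meets two conditions. First, $G_\sigma(v)=0$ whenever $\sigma$ does not occur in the subtree of $v$. Second, for every internal node $v$ and every $\sigma\ne\ell(v)$,
$$G_\sigma(v)\ge\max\big\{G_\sigma(v_0),\ G_\sigma(v_1),\ G_\sigma(v_0)+G_\sigma(v_1)-G_{\ell(v)}(v)\big\}.\tag{8}$$

The family $F$ is admissible by (1) and (2). So is $(F-s)^+$ for every $s\ge0$. Indeed, the last term of (8) matters only when both $F_\sigma(v_i)$ exceed $s$, and then the required inequality follows from the one for $F$.

For a nonnegative vector $x$ with sorted entries $x_{(1)}\ge x_{(2)}\ge\cdots$, let $N_x(t)=|\{\sigma:x_\sigma>t\}|$ and
$$\Phi(x)=\int_0^\infty\big(2^{N_x(t)}-1\big)\,dt=\sum_j2^{j-1}x_{(j)}.$$
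The decreasing order minimizes the last sum among all orderings. So $\Phi$ is a minimum of positive linear forms, and is monotone and superadditive.

**Lemma 5.4.** *If $G$ is admissible, then $\sum_uG_{\ell(u)}(u)\le\Phi(G(v))$, where $u$ ranges over the internal nodes in the subtree of $v$.*

*Proof.* Let $v$ be internal and put $c=G_{\ell(v)}(v)$. By induction, it suffices to prove that
$$\Phi(G(v))\ge c+\Phi(G(v_0))+\Phi(G(v_1)).$$
Let $N,N_0,N_1$ be the counting functions of these three vectors. For $t<c$, the label $\ell(v)$ is counted at $v$ but at neither child. Hence $N\ge1+\max\{N_0,N_1\}$, and
$$2^N-1\ge1+(2^{N_0}-1)+(2^{N_1}-1).$$
This handles the integrals over $[0,c)$. The integral over $[c,\infty)$ in $\Phi(x)$ equals $\Phi((x-c)^+)$. By (8),
$$(G(v)-c)^+\ge(G(v_0)-c)^++(G(v_1)-c)^+.$$
Monotonicity and superadditivity of $\Phi$ finish the proof. ∎

## 6 Approximate Implication with Individual Errors

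Applying Lemma 5.4 to $(F-s)^+$ loses up to $s$ at every internal node. This is acceptable for the forks, but the number of peels is not bounded in terms of $k$. We will truncate the peels by smaller amounts. The first step is to remove all dependence among the designated leaves.

**Lemma 6.1.** *In any splitting tree, $g$ can be replaced by a supermodular function that is additive on the subsets of $W=y(\mathcal P)$, keeping the same budgets and without decreasing $T$.*

*Proof.* Let $x$ be a greedy vector of $g$ restricted to $W$, and define
$$g'(S)=\max_{D\subseteq S\cap W}\big(g(S\setminus D)+x(D)\big).$$
To check supermodularity, take optimal sets $D_1,D_2$ for $S_1,S_2$. Retain the union of the sets $S_i\setminus D_i$ inside $S_1\cup S_2$, and their intersection inside $S_1\cap S_2$. The removed elements are those of $D_1$ and $D_2$, with the same multiplicities. So supermodularity of $g'$ follows from that of $g$.

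We have $g'\ge g$, with equality on sets disjoint from $W$. On subsets of $W$ we have $g'=x$, and in particular $g'(W)=g(W)$.

If $D$ is optimal for $XY$, then $J'(X;Y)\le J(X\setminus D;Y\setminus D)\le J(X;Y)$. So the budgets remain valid.

If $D$ is optimal for an internal node $v$, then $D\subseteq v_0v_1$, because the elements of $v\setminus v_0v_1$ lie in no leaf. Hence
$$\Delta'_v\le g(v\setminus D)-g(v_0v_1\setminus D)\le\Delta_v.$$
By (7), the value does not decrease. ∎

For the next two results we assume that $g$ is additive on $W$. Then $T=\sum_vc_v$, summed over all internal nodes. For $V\subseteq\mathcal P$, and with $L=L_\sigma(v)$ and $R=R_\sigma(v)$, define
$$M^V_\sigma(v)=J(L\cap y(V);R)+J(L;R\cap y(V)).$$
Additivity on $W$ has two consequences. First, $M^V_\sigma(v)\le F_\sigma(v)$, by (3). Second, the monotone function $V\mapsto M^V_\sigma(v)$, which vanishes at $\emptyset$, is supermodular. Also, $M^V_\sigma(v)$ does not decrease when $v$ is replaced by its parent.

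Let $\mathcal P(v)$ be the set of peels in the subtree of $v$.

**Lemma 6.2.** *For every $s\ge0$ and $z\in\mathbb R_{\ge0}^{\mathcal P}$, the following family is admissible:*
$$G_\sigma(v)=\max\Big\{F_\sigma(v)-s,\ \max_{V\subseteq\mathcal P(v)}\big(M^V_\sigma(v)-z(V)\big)\Big\}.$$

*Proof.* Taking $V=\emptyset$ shows that $G\ge0$. Only the last term in (8) needs an argument. We distinguish cases according to the terms that attain $G_\sigma(v_0)$ and $G_\sigma(v_1)$.

*Case 1: both equal $F_\sigma(v_i)-s$.* Use the admissibility of $F$ and the bound $G_{\ell(v)}(v)\ge c_v-s$.

*Case 2: they are attained by sets $V_0$ and $V_1$.* These sets are disjoint. Superadditivity gives
$$M_\sigma^{V_0\cup V_1}(v)\ge M_\sigma^{V_0}(v_0)+M_\sigma^{V_1}(v_1),$$
and so $G_\sigma(v)\ge G_\sigma(v_0)+G_\sigma(v_1)$.

*Case 3: one of each kind.* By symmetry, suppose that $G_\sigma(v_0)$ is attained by $V$, and that $G_\sigma(v_1)=F_\sigma(v_1)-s$. Put
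$$L=L_\sigma(v_0),\quad R=R_\sigma(v_0),\quad L'=L\cap y(V),\quad R'=R\cap y(V),\quad Z=L_\sigma(v_1)R_\sigma(v_1).$$
By (2), the chain rule, and (1),
$$\begin{aligned}
F_\sigma(v)-F_\sigma(v_1)&\ge J(L;R|Z)\\
&\ge J(L';R|Z)+J(L\setminus L';R'|L'Z)\\
&\ge J(L';R)-J(L';Z)+J(L\setminus L';R'|L')-J(R';Z|L')\\
&=M_\sigma^V(v_0)-J(L'R';Z).
\end{aligned}$$
The last line uses $J(L';R')=0$. Furthermore,
$$J(L'R';Z)\le J(y(V);v_1)=M^V_{\ell(v)}(v)\le G_{\ell(v)}(v)+z(V).$$
Together these give $F_\sigma(v)-s\ge G_\sigma(v_0)+G_\sigma(v_1)-G_{\ell(v)}(v)$. ∎

**Lemma 6.3.** *For every $k$-tree and every $s\ge0$,*
$$T\le\Phi((e-s)^+)+\sum_\sigma\min\{e_\sigma,s\}+(k-2)s.$$

*Proof.* Let $\phi^\sigma\in\mathbb R_{\ge0}^{\mathcal P}$ be a greedy vector of $V\mapsto M_\sigma^V(o)$. Then $M_\sigma^V(o)\le\phi^\sigma(V)$ and $\phi^\sigma(\mathcal P)\le e_\sigma$. A peel $v$ labelled $\sigma$ satisfies $c_v=M^{\{v\}}_\sigma(v)\le\phi^\sigma_v$.

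Choose a fork whose label $\rho$ belongs to no peel. If there are no forks, let $\rho$ be an unused label of budget $0$. We choose vectors $z^\sigma$ with
$$0\le z^\sigma\le\phi^\sigma,\qquad z^\sigma(\mathcal P)=\min\{s,\phi^\sigma(\mathcal P)\}.$$
Choose $z^\rho$ first. For $\sigma\ne\rho$, require also that $z^\sigma\ge\min\{z^\rho,\phi^\sigma\}$ coordinatewise. This is possible because $z^\rho(\mathcal P)\le s$.

Let $z$ be the coordinatewise maximum of all the $z^\sigma$, and let $G$ be as in Lemma 6.2. For every $V$,
$$M^V_\sigma(o)-z(V)\le(\phi^\sigma-z^\sigma)(\mathcal P)\le(e_\sigma-s)^+.$$
Thus $G(o)\le(e-s)^+$, and Lemma 5.4 gives $\sum_vG_{\ell(v)}(v)\le\Phi((e-s)^+)$.

It remains to sum the losses $c_v-G_{\ell(v)}(v)$. A fork loses at most $\min\{c_v,s\}$. So the forks together lose at most $\min\{e_\rho,s\}+(k-2)s$.

A peel $v$ loses at most $\min\{c_v,z_v\}$. Since $\min\{c_v,z^\rho_v\}\le z_v^{\ell(v)}$ and $\ell(v)\ne\rho$, this loss is at most $\sum_{\sigma\ne\rho}z_v^\sigma$. So the peels together lose at most $\sum_{\sigma\ne\rho}\min\{e_\sigma,s\}$. ∎

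### Proof of Theorem 3.1

Lemmas 5.2 and 6.3 give, for every $s\ge0$,
$$h(\tau)\le h(\Sigma)+(k-2)s+\int_s^\infty\big(2^{N_e(t)}-1-N_e(t)\big)\,dt.$$
The function $2^j-1-j$ is nondecreasing on the nonnegative integers. We may therefore replace $N_e$ by $N=N_\varepsilon\ge N_e$. Let $s$ be the least $t\ge0$ with $2^{N(t)}-1-N(t)\le k-2$. Since $h(\Sigma)=\int_0^\infty N(t)\,dt$, we obtain
$$h(\tau)\le\int_0^\infty\min\{2^{N(t)}-1,\ N(t)+k-2\}\,dt.$$
This is (4). Keeping only the first term of the minimum gives (5). ∎

## 7 Approximate Implication with the Optimal Factor

When $d$ errors equal $1$ and the others vanish, (4) can be as large as $k+d-2$, whereas the example of Section 4 gives $k$. The gap arises because every label may pay for its own peels. The next lemma shows that in a nearly extremal tree, all the peels together use about one budget.

**Lemma 7.1.** *There are absolute constants $d_0,K_1$ with the following property. Let $d\ge d_0$ and $\theta>0$, and put $q=\lceil2^{d-1}(1+\frac1{2d})\rceil$. Consider a splitting tree with sorted budgets $r=e_1\ge e_2\ge\cdots$. Suppose that $\sum_{j>d}e_j\le\theta$, and that at least $q$ internal nodes have cost at least $r-\theta$. Then*
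$$\beta(\mathcal P)\le r+K_1d^2\theta.$$

The lemma is proved in Section 7.1.

### Proof of Theorem 3.3

Apply Theorem 3.2 with $d$ errors equal to $1$, and then with $d-1$ errors equal to $1$. This gives $\lambda(k)\ge\Lambda(k)$.

Since $h(\Sigma)=\sum_jj(\varepsilon_j-\varepsilon_{j+1})$, Theorem 3.1 gives
$$\lambda(k)\le\max_{j\ge1}\ \min\Big\{\frac{2^j-1}j,\ 1+\frac{k-2}j\Big\}.$$
The first expression increases with $j$, and the second is nonincreasing. Using the first for $j<d$ and the second for $j\ge d$, we get
$$\lambda(k)\le\frac{\max\{\kappa_d,\ k+d-2\}}d.$$
This proves that $\lambda(k)<\Lambda(k)+1$, and also proves case 1.

For case 2, use the first expression for $j\le d$ and the second for $j>d$. We need $1+\frac{k-2}{d+1}\le\frac kd$. This is equivalent to $d(d-1)\le k$, which holds for $k=2^d-1$.

For case 3, note that $k<2^d$, so a large $K_0$ forces $d$ to be large. In particular, $q\le\kappa_d\le k-1$. By Lemma 5.2, and since $k/d\ge1$, it suffices to prove that every $k$-tree satisfies $T\le\frac kdH$, where $H=\sum_je_j$.

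List the costs of the forks as $c_{(1)}\ge\dots\ge c_{(k-1)}$, padding with zeros. Put
$$r=e_1,\quad s=e_d,\quad \eta=\sum_{j>d}e_j,\quad \xi=(s-c_{(q)})^+,\quad \theta=(r-s)+\eta+\xi.$$
Write each cost as $(c-s)^++\min\{c,s\}$, and apply Lemma 5.4 to $(F-s)^+$. This gives
$$\sum_{v\text{ fork}}c_v\le\int_s^r\big(2^{N_e(t)}-1\big)\,dt+(k-1)s-(k-q)\xi.$$
Also $H=ds+\eta+\int_s^rN_e(t)\,dt$. With $\psi(j)=\frac{k-1}d\,j-2^j+1$, we obtain
$$\frac{k-1}dH-\sum_{v\text{ fork}}c_v\ \ge\ \int_s^r\psi(N_e(t))\,dt+\frac{k-1}d\,\eta+(k-q)\xi.$$

For $s\le t<r$ we have $1\le N_e(t)\le d-1$. The function $\psi$ is concave, and its values at the endpoints are
$$\psi(1)=\frac{k-1}d-1,\qquad\psi(d-1)=\frac{d-1}d\,(k-1-\kappa_d).$$
If $K_0$ is large enough, both of these values and $k-q$ are at least $K_1d^2+1$. Hence
$$\sum_{v\text{ fork}}c_v\le\frac{k-1}dH-(K_1d^2+1)\theta.\tag{9}$$

We next check that $\beta(\mathcal P)\le r+K_1d^2\theta$. If there are at least $q$ forks, this is Lemma 7.1, because $c_{(q)}\ge r-\theta$. The case $\theta=0$ follows by taking a limit. If there are fewer than $q$ forks, then $\theta\ge r$, and $\beta(\mathcal P)\le H\le(d+1)\theta$ suffices.

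Since $r\le s+\theta\le H/d+\theta$, we conclude that
$$\beta(\mathcal P)\le\frac Hd+(K_1d^2+1)\theta.$$
Adding (9) gives $T\le\frac kdH$. ∎

### 7.1 Proof of Lemma 7.1

Call the labels of $e_1,\dots,e_d$ *major* and the others *minor*. Call an internal node *good* if its cost is at least $r-\theta$. Put $\delta=(8d+3)\theta$.

If $r\le10\delta$, then $\beta(\mathcal P)\le dr+\theta=O(d^2\theta)$, and we are done. So assume that $r>10\delta$. Then every node of cost at least $r-8\delta$ has a major label.

Say that $\sigma$ is *full at* $v$ if $F_\sigma(v)>r-(8d+1)\theta$. Full labels are major. Suppose that exactly $j$ labels are full at $v$, and apply Lemma 5.4 to $(F-s)^+$ with $s=r-(8d+1)\theta$. Each good node contributes at least $8d\theta$, and the right side is at most $(2^j-1)(8d+1)\theta$. Therefore
$$\text{the subtree of $v$ has fewer than }2^j\Big(1+\frac1{8d}\Big)\text{ good nodes.}\tag{10}$$

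**Step 1: one subtree contains all the good nodes.** Let $q'=2^{d-1}(1+\frac1{8d})$, and let $u$ be a lowest node whose subtree has at least $q'$ good nodes. By (10), every major label is full at $u$, and so occurs in its subtree. The proper ancestors of $u$ therefore have distinct minor labels.

Let $O$ be the union of the siblings of $u$ and of its ancestors. Apply the chain rule to these siblings from the bottom upwards. Each term is at most the cost of the corresponding ancestor, so $J(u;O)\le\theta$.

Let $V$ be the set of nodes outside the subtree of $u$ that have a given major label $\sigma$. They are subsets of $O$. By (1) and (2),
$$r\ge F_\sigma(u)+J(L(V);R(V))-\theta,$$
so $J(L(V);R(V))\le\delta$. In particular, no good node lies outside the subtree of $u$.

Let $V_*$ consist of the peels that lie outside this subtree or have a minor label. Lemma 5.3 and (6) give
$$\beta(V_*)\le d\delta+\theta.\tag{11}$$

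The subtrees of $u_0$ and $u_1$ each have fewer than $q'$ good nodes. Hence each has more than $q-q'-1\ge3\cdot2^{d-4}/d-1$ of them. For large $d$, (10) shows that more than $d/2$ labels are full at each of $u_0$ and $u_1$. Neither child is a leaf, so $u$ is not a peel.

**Step 2: linked nodes.** For $S\subseteq u_i$, put $\pi(S)=J(S;u_{1-i})$. Then $\pi(S)\le c_u\le r$. Also put
$$F^*_\sigma(u_i)=J(L_\sigma(u_i);R_\sigma(u_i)\,|\,u_{1-i}).$$
Call an internal node $v$ strictly below $u$ *$\alpha$-linked* if $\pi(v_0),\pi(v_1)\ge r-\alpha$. We claim that an $\alpha$-linked node $v$ with label $\sigma$ satisfies
$$c_v\ge r-2\alpha,\qquad F^*_\sigma(u_0)\le3\alpha,\qquad F^*_\sigma(u_1)\le3\alpha.\tag{12}$$

The first inequality follows from the identity in (1). For the others, suppose by symmetry that $v$ is in the subtree of $u_1$. Write $L=L_\sigma(u_1)$ and $R=R_\sigma(u_1)$. The same identity gives
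$$0\le F^*_\sigma(u_1)=F_\sigma(u_1)+\pi(LR)-\pi(L)-\pi(R)\le F_\sigma(u_1)-r+2\alpha.$$
So $F^*_\sigma(u_1)\le2\alpha$ and $F_\sigma(u_1)\ge r-2\alpha$. By the chain rule and (2),
$$\begin{aligned}
F^*_\sigma(u_0)&\le J(L_\sigma(u_0);R_\sigma(u_0)|LR)+J(u_0;u_1\setminus LR|LR)\\
&\le\big(r-F_\sigma(u_1)\big)+\big(r-\pi(LR)\big)\le3\alpha.
\end{aligned}$$
This proves (12). By the inequality in (1), it follows that every good node labelled $\sigma$ is $(3\alpha+\theta)$-linked.

**Step 3: most good nodes are linked.** Suppose that $\sigma$ labels at least $2^{d/2}$ good nodes in the subtree of $u_0$. For any two of them, $v$ and $w$, Lemma 5.3 gives
$$J(v_i;w_0)\ge c_v+c_w-r\ge r-2\theta\qquad(i=0,1).$$
Their lowest common ancestor thus has cost at least $r-2\theta$, and has a major label.

These common ancestors are the internal nodes of a binary tree with at least $2^{d/2}$ leaves. Some path contains at least $d/2$ of them, and their labels are distinct. By Step 1, one of these labels, say $\rho$, is full at $u_1$.

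Take good nodes $v,w$ labelled $\sigma$ in the left and right subtrees of that ancestor. Then $v\subseteq L_\rho$ and $w\subseteq R_\rho$. By (1) and (2),
$$r\ge F_\rho(u_1)+J(v_i;w_0)-\pi(v_i)\qquad(i=0,1).$$
So $v$ is $\delta$-linked. By Step 2, all good nodes labelled $\sigma$ are $4\delta$-linked.

The same argument applies with $u_0$ and $u_1$ exchanged. For large $d$, the number of $4\delta$-linked nodes is therefore at least
$$q-1-2d\cdot2^{d/2}\ge2^{d-1}.$$

Since $\pi$ is monotone, the $4\delta$-linked nodes together with $u$ are closed under lowest common ancestors. They form a tree with root $u$, with at most two children per node and more than $2^{d-1}$ nodes. Some path from $u$ thus contains $d$ of them.

All these nodes have cost at least $r-8\delta$. This follows from (12) for the linked nodes, and from $c_u\ge\pi(S)$ for $u$. So the path carries all $d$ major labels. The label of $u$ does not occur strictly below $u$, and (12) applies to each of the others. Hence
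$$F^*_\sigma(u_0),\ F^*_\sigma(u_1)\le12\delta\qquad\text{for every major }\sigma.\tag{13}$$

**Step 4: summing the peels.** Let $V_i$ be the set of peels with major labels in the subtree of $u_i$. On subsets of $u_0$, consider the supermodular function
$$g^*(S)=g(Su_1)-g(u_1)=g(S)+\pi(S),$$
and let $\beta^*$ be the corresponding version of $\beta$. By (1), each $v\in V_0$ satisfies
$$c_v+g(y_v)\le J(v_0;v_1|u_1)+g^*(y_v).$$
Therefore $\beta(V_0)\le\beta^*(V_0)+J(y(V_0);u_1)$. Applying Lemma 5.3 and (6) to $g^*$, and using (13), gives $\beta^*(V_0)\le12d\delta$. The symmetric bounds hold for $V_1$. By (6) and (3),
$$\begin{aligned}
\beta(V_0\cup V_1)&\le24d\delta+J(y(V_0);u_1)+J(u_0;y(V_1))-J(y(V_0);y(V_1))\\
&\le24d\delta+c_u.
\end{aligned}$$
Adding (11) yields $\beta(\mathcal P)\le r+25d\delta+\theta=r+O(d^2\theta)$. ∎

## 8 Conclusion and Future Work

For saturated and for marginal antecedents, the error of a consequent obeys the sharp bound $\sum_j2^{j-1}\varepsilon_j$, independently of the number of variables. The optimal relaxation factor is $\Lambda(k)$ for almost every $k$.

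Two questions remain open. For the $O(d^2)$ values of $k$ near $\kappa_d$ that the three cases of Theorem 3.3 omit, we have determined $\lambda(k)$ only up to an additive error less than $1$. We also do not know the exact worst case for a given $k$ and an arbitrary sequence of errors with $\varepsilon_d>0$.
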